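# Measuring the Advantage of $f$-Differential Privacy in the Local Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a server that analyzes i.i.d. data held by users who privatize their own reports. Relaxing pure differential privacy (DP) to $f$-DP enlarges the set of admissible mechanisms, but it has not been known how much statistical power this can add. We determine the largest possible gain over all data domains and all statistical tasks.

For every nontrivial tradeoff function $f$ satisfying a fourth moment condition, $\Theta_f\big(n^2(1-f(1/n))/\epsilon^2\big)$ non-interactive $\epsilon$-DP users are necessary and sufficient to reproduce the reports of $n$ non-interactive $f$-DP users, where $\epsilon\le1$. For $\mu$-Gaussian DP with $\mu\le 1$, this number is $\Theta\big(n\mu^2e^{\mu\sqrt{2\ln n}}/\epsilon^2\big)$. Local Gaussian DP is therefore more powerful than pure local DP by a factor exceeding every power of $\ln n$.

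The gap disappears if the pure protocol may use $O(\ln^2n)$ rounds. Under a stronger moment condition, the answer is then $\Theta(n\chi^2(f)/\epsilon^2)$ with absolute constants. Both bounds are attained by the ternary compressor of Jin et al., with a single symbol per user.

## 1 Introduction

Federated analytics asks users to send reports that are both short and private. Jin et al. [1] studied this problem under local $f$-DP [2]. They proposed a ternary compressor whose variance and approximate Gaussian DP (GDP) parameter depend on its design parameters $A,B$ only through the product $AB$. For mean estimation, they found that it compares favorably with a pure DP scheme [3] and with the Gaussian mechanism. They left open whether it is optimal under $f$-DP.

Behind that comparison lies a more basic question: **can $f$-DP users do anything that a comparable number of pure DP users cannot?** Existing evidence suggests that they cannot. Approximate local DP can be converted to pure local DP [4, 5], and the minimax rates of the standard estimation problems survive relaxations of the privacy definition [6, 7].

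We show that they can, and we determine by how much. The answer is governed by
$$\rho(n)=n\,\big(1-f(1/n)\big),$$
the ratio of an attacker's power to its type I error rate when that rate is $1/n$.

**Our contributions.**

- **A separation (Section 4).** For every nontrivial $f$, we construct a task that $n$ non-interactive $f$-DP users solve and that requires $\Omega_f(n\rho(n)/\epsilon^2)$ non-interactive $\epsilon$-DP users. The factor $\rho(n)$ is unbounded unless $f$-DP already implies pure DP.
- **A matching simulation (Section 5.1).** With $O_f(AB\,n\rho(n))$ ternary reports, collected in one round, a server can reproduce the transcript of any non-interactive $f$-DP protocol in total variation. The bound does not depend on the dimension, the data domain or the length of the original reports.
- **Interaction removes the advantage (Section 5.2).** With $O(\ln^2n)$ rounds, $O(AB\,n\chi^2(f))$ ternary reports suffice.

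The two simulations require moment conditions that GDP satisfies. Section 6 combines the bounds into tight characterizations.

## 2 Related Work

The closest result is that of Bun, Nelson and Stemmer [4], extended to large $\epsilon$ by Cheu et al. [5]. Building on Bassily and Smith [8], they turn a non-interactive $(\epsilon,\delta)$-DP local protocol with $\delta\ll1/n$ into an $O(\epsilon)$-DP protocol. Applied to $\mu$-GDP, this gives a pure privacy parameter of order $\mu\sqrt{\ln n}$. Theorem 1 shows that this growth is unavoidable with $O(n)$ non-interactive users. Theorem 3 shows that interaction avoids it.

Duchi and Rogers [6] and Duchi and Ruan [7] extend lower bounds in the style of Duchi, Jordan and Wainwright [9] to relaxed privacy notions, for particular classes of estimation problems. Kasiviswanathan et al. [10] simulate pure local protocols by statistical queries with polynomial overhead. Acharya, Canonne and Tyagi [11] simulate samples from a finite alphabet using additional communication-limited users. Compression results [12, 13] shorten a user's report at a comparable privacy level. Separations between modes of interaction under a fixed privacy notion appear in [10, 14]. Our separation fixes the mode of interaction and varies the privacy notion.

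Several proof ideas come from elsewhere. The lower bound uses the standard averaging of $\chi^2$ contraction over coordinates [9, 11]. Lemma 2 uses the score projection method of Johnson and Barron [15]. Lemma 4 is an analogue of a Bernoulli factory [16] for Gaussian observations. The race in the proof of Theorem 3 is a continuous-time version of the Bernoulli race of [17].

## 3 Problem Setup and Preliminaries

### 3.1 Problem Setup

Users hold independent samples from an unknown distribution $p$ on $\mathcal X$. All spaces are standard Borel. Each user reports once, through a randomizer $Q=(Q_x)_{x\in\mathcal X}$, and public randomness is available.

A protocol is *non-interactive* if its randomizers depend only on the public randomness. It is *sequentially interactive* if they may also depend on earlier reports. It has $r$ *rounds* if the users form $r$ batches and each randomizer depends only on the public randomness and on earlier batches. Different users may have different randomizers.

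**Definition 1 (Simulation).** A protocol $\eta$*-simulates* another if a randomized function of its transcript is within total variation distance $\eta$ of the other protocol's transcript, for every $p$. The function may not depend on $p$.

A simulation preserves the success probability of every estimator, test and learning algorithm up to $\eta$. Throughout, $0<\eta<1$, and $c,C$ denote positive absolute constants that may change between occurrences.

### 3.2 $f$-Differential Privacy

Let $T(P,P')(\alpha)$ be the least type II error of a level-$\alpha$ test of $P$ against $P'$.

**Definition 2.** A randomizer is $f$*-LDP* if $T(Q_x,Q_{x'})\ge f$ for all $x,x'$. It is $\epsilon$*-LDP* if $Q_x\le e^\epsilon Q_{x'}$ for all $x,x'$. A protocol has either property if every randomizer it can use does.

Without loss of generality, $f$ is symmetric [2]. The case $f(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$ is $\mu$-GDP. For $t,u\ge1$ and even $k$, define
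$$H_f(t)=\sup_\alpha\{1-f(\alpha)-t\alpha\},\qquad \Delta=H_f(1),$$
$$\rho(u)=u\big(1-f(1/u)\big),\qquad \kappa_k=\int_0^1(|f'(\alpha)|-1)^k\,d\alpha .$$
We set $\kappa_k=\infty$ if $f(0)<1$. Thus $\Delta$ and $\kappa_2=\chi^2(f)$ are the total variation distance and the $\chi^2$ divergence associated with $f$. The condition $\kappa_k<\infty$ says that the Rényi divergence of order $k$ is finite. We call $f$ *nontrivial* if $\Delta>0$.

We use two facts from [2]. First, $Q$ is $f$-LDP if and only if
$$Q_x(E)-tQ_{x'}(E)\le H_f(t)\quad\text{for all }x,x',E\text{ and }t\ge1. \tag{1}$$
Second, if $Q$ is $f$-LDP and $\kappa_k<\infty$, then the measures $Q_x$ are equivalent, and Blackwell's theorem gives
$$\int\Big(\frac{dQ_x}{dQ_{x'}}-1\Big)^kdQ_{x'}\le\kappa_k. \tag{2}$$

**Lemma 1.** The function $\rho$ is nondecreasing, $\rho(u)/u$ is nonincreasing, and $1\le\rho(u)\le u$. Moreover,
$$H_f(t)\le t/u\ \text{ for }t\ge\rho(u),\qquad \rho(u)\le1+(u\kappa_4)^{1/4}.$$

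*Proof.* The function $1-f$ is concave and nondecreasing, with $\alpha\le1-f(\alpha)\le1$. This gives the first assertions. It also gives $1-f(\alpha)\le\rho(u)\max\{\alpha,1/u\}$, which implies the bound on $H_f$. Finally, if $\kappa_4<\infty$, Hölder's inequality gives
$$1-f(\alpha)-\alpha=\int_0^\alpha(|f'|-1)\le\alpha^{3/4}\kappa_4^{1/4}.\qquad\square$$

### 3.3 The Ternary Compressor

**Definition 3 ([1]).** For $q\in[-1,1]$ and $B\ge A>1$, the output $\mathit{ternary}(q,A,B)$ equals $\pm1$ with probability $(A\pm q)/(2B)$, and equals $0$ otherwise.

In a *ternary protocol*, each user computes one scalar $q$ from its data and the public information, and reports $\mathit{ternary}(q,A,B)$. Such a protocol is $\ln\frac{A+1}{A-1}$-LDP. The choice $A=B=\coth(\epsilon/2)$ gives a one-bit $\epsilon$-LDP protocol, with $AB\le5/\epsilon^2$ when $\epsilon\le1$.

## 4 Separating $f$-DP from Pure DP

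Under $f$-DP, a user may suppress a rare output almost completely. If most users suppress the same output, the few who do not become easy to hear on that output. The following mechanism exploits this.

**Definition 4 (Pointer mechanism).** The parameters are $N\ge2$, $t\ge1$ and $a\in(0,1)$. An input is either a pointer $j\in[N]$ or a vector $z\in\{\pm1\}^N$. The output $(y,s)\in[N]\times\{\pm1\}$ has distribution
$$Q_z(y,s)=\frac{1+asz_y}{2N},\qquad
Q_j(y,s)=\begin{cases}\dfrac1{2Nt},&y=j,\\[2mm] \dfrac{1-1/(Nt)}{2(N-1)},&y\ne j.\end{cases}$$

For $j\in[N]$ and $\sigma\in\{\pm1\}$, consider the population
$$p_{j,\sigma}=\Big(1-\frac1t\Big)\delta_j+\frac1t\,\mathrm{Unif}\{z:z_j=\sigma\}. \tag{3}$$
The task is to output a vector $\hat z$ with $\hat z_j=\sigma$, where $j$ and $\sigma$ are unknown.

Only a $1/t$ fraction of the users know $\sigma$, but they produce at least half of the reports with $y=j$ in expectation. The pointer mechanism therefore needs about $tN/a^2$ users. A non-interactive pure protocol needs at least about $t^2N/\epsilon^2$.

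**Theorem 1.** Let $f$ be any symmetric tradeoff function, and let $n\Delta^2\ge12000$. There is a task on a finite domain with the following properties.

1. A non-interactive $f$-LDP protocol with $n$ users solves it with probability at least $0.9$.
2. For every $\epsilon>0$, a non-interactive $\epsilon$-LDP protocol that solves it with probability at least $0.8$ needs
$$m\ge c\,\frac{n\Delta^2\,\rho(n\Delta^2)}{(e^\epsilon-1)^2}$$
users, even with unlimited communication.

**Remark 1 (Comparison with [4]).** For fixed $\mu$, GDP has $\rho(n)\asymp e^{\mu\sqrt{2\ln n}}$. Any conversion to a non-interactive pure protocol with $O(n)$ users must therefore have $\epsilon\ge\mu\sqrt{(\ln n)/2}-O_\mu(1)$. Theorem 1 is consistent with [4], because the pure privacy parameter obtained there grows with $n$.

## 5 Simulation with the Ternary Compressor

Both simulations pass through an intermediate model. A *Gaussian query* is a bounded function $v:\mathcal X\to\ell^2$. Its answer is $\mathbb E_pv(X)+Z$, where $Z$ has independent standard normal coordinates.

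If $\|v\|^2\le b$, the following algorithm answers the query up to total variation $C/\sqrt b$, in every dimension (Lemma 2).

> **Algorithm 1: Answering a Gaussian query**
>
> 1. Set $M=\lceil8eA^2b\rceil$ and $u(x)=\sqrt{8eA^2/M}\,v(x)$, so that $\|u(x)\|\le1$.
> 2. Give each of $\lceil2MB/A\rceil$ users an independent public standard Gaussian vector $\zeta_i$. User $i$ reports $Y_i=\mathit{ternary}(q(X_i,\zeta_i),A,B)$, where
> $$q(x,w)=e^{(\|u(x)\|^2-1)/2}\sin\langle u(x),w\rangle .$$
> 3. Let $W_1,\dots,W_M$ be the vectors $Y_i\zeta_i$ of the first $M$ nonzero reports. Abort if there are too few.
> 4. Draw $K\sim\mathrm{Poisson}(M/2)$ conditioned on $K\le M$, and fresh standard Gaussian vectors $Z_i$. Output
> $$S=\frac{W_1+\dots+W_K+Z_{K+1}+\dots+Z_{2M}}{\sqrt{2M}}.$$

It remains to turn Gaussian answers into reports of the original randomizer. Lemma 4 does this exactly, except that it adds a known background density $\lambda$. Its cost is proportional to $1/\lambda$. The two simulations differ in how they remove this background.

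### 5.1 Non-Interactive Simulation

Without interaction, the background must fit beneath the density of the reports for every $p$. After a negligible modification of the randomizer, a background of order $1/\rho(n)$ fits.

**Theorem 2.** Suppose $\kappa_4<\infty$, and let $B\ge A>1$. Every non-interactive $f$-LDP protocol with $n$ users is $\eta$-simulated by a non-interactive ternary protocol with at most
$$C_\eta\,AB\,\rho(n)\Big(n\kappa_2+(n\kappa_4)^{11/12}+1\Big)$$
users, where $C_\eta$ depends only on $\eta$.

### 5.2 Interactive Simulation

With interaction, the server can first estimate how strongly the population suppresses a candidate output, and then choose the background accordingly. The estimate is noisy, but Gaussian integration by parts cancels the resulting bias exactly.

**Theorem 3.** Suppose $\kappa_{10}<\infty$, and let $B\ge A>1$. Every non-interactive $f$-LDP protocol with $n$ users is $\eta$-simulated by a ternary protocol with at most $C\ln^2(2n(1+\kappa_2)/\eta)$ rounds and at most
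$$C\,AB\left(n\kappa_2+n^{2/3}\Big(\frac{(1+\kappa_{10})\ln(3n)}{\eta}\Big)^C\right)$$
users.

**Remark 2 (Protocols with several rounds).** An $r$-round $f$-LDP protocol can be simulated round by round, with error $\eta/r$ in each. For fixed $\eta$, fixed nontrivial $f$ and $r$ polylogarithmic in $n$, this uses polylogarithmically many rounds and $O(AB\,n\kappa_2)$ users when $n$ is large.

## 6 The Tight Tradeoff Between Privacy Notions

Let $N_{\rm ni}$ be the least $m$ such that every non-interactive $n$-user $f$-LDP protocol, on every domain, is $0.1$-simulated by a non-interactive $m$-user $\epsilon$-LDP protocol. Define $N_{\rm int}$ in the same way, with a sequentially interactive simulator.

**Theorem 4.** Let $f$ be nontrivial, $0<\epsilon\le1$ and $n\ge n_0(f)$.

1. If $\kappa_4<\infty$, then, with constants depending only on $f$,
$$N_{\rm ni}=\Theta_f\!\left(\frac{n^2\,(1-f(1/n))}{\epsilon^2}\right).$$
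2. If $\kappa_{10}<\infty$, then, with absolute constants,
$$N_{\rm int}=\Theta\!\left(\frac{n\,\chi^2(f)}{\epsilon^2}\right).$$
3. With no moment assumption, $N_{\rm ni}/n$ stays bounded as $n\to\infty$ if and only if $f$-LDP implies $\epsilon_0$-LDP for some finite $\epsilon_0$.

For GDP, both characterizations hold uniformly in the privacy parameter.

**Theorem 5.** For $\mu$-GDP with $0<\mu,\epsilon\le1$ and $n\mu^2\ge C$,
$$N_{\rm ni}=\Theta\!\left(\frac{n\mu^2}{\epsilon^2}\,e^{\mu\sqrt{2\ln n}}\right),\qquad N_{\rm int}=\Theta\!\left(\frac{n\mu^2}{\epsilon^2}\right),$$
with absolute constants.

All upper bounds in Theorems 4 and 5 are attained with one bit per user.

**Example 1 (A polynomial gap).** Let $f(\alpha)=(1-\alpha^\gamma)^{1/\gamma}$ with $\gamma=1-1/k$ and $k>4$. The Rényi divergences of all orders below $k$ are finite, and $\rho(n)\asymp n^{1/k}$. Hence $N_{\rm ni}=\Theta_k(n^{1+1/k}/\epsilon^2)$. In particular, local Rényi DP of any fixed finite order is polynomially more powerful than pure local DP when there is no interaction.

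**Discussion.** Theorems 2 and 3 depend on the compressor only through $AB$. The dependence that [1] found for the variance of mean estimation thus extends to a sample complexity guarantee for every task.

**Optimality.** Let $\mu\le1$ and $A=B=1/(2\Phi(\mu/2)-1)$. The resulting one-bit compressor is $\mu$-GDP, because its piecewise linear tradeoff function has all its vertices on the convex Gaussian curve. It also has $AB\asymp\mu^{-2}$.

By Remark 2, this compressor is optimal for every task among $\mu$-GDP protocols with polylogarithmically many rounds, up to an absolute constant factor in the number of users when $n$ is large. By Theorem 5, it is universally optimal among non-interactive protocols exactly when $\mu\sqrt{\ln n}$ stays bounded.

## 7 Limitation

The simulations change the number of users, so they rely on i.i.d. data. They use public randomness and the likelihood ratios of the original randomizers, and we make no claim of computational efficiency. The separating task is constructed for the purpose, and it does not improve the known rates of standard mean estimation. We have not optimized the moment conditions or the number of rounds. We also do not know whether a constant-factor simulation exists when the original protocol has as many rounds as users.

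## 8 Conclusion

In the non-interactive local model, the largest advantage of $f$-DP over pure DP is of order $n(1-f(1/n))$. It arises because users can suppress rare outputs. A few rounds of interaction give pure protocols the same benefit, and the value of an $f$-DP user is then determined by $\chi^2(f)$. In both settings, one ternary symbol per user attains the optimal rate.

---

# Supplementary Material

## A Tools for a Generic Local Randomizer

### A.1 From Ternary Reports to Gaussian Queries

**Lemma 2.** Let $b\ge1$ and $\sup_x\|v(x)\|^2\le b$. Algorithm 1 uses at most $C\,ABb$ users. For every $p$, its output is within total variation $C/\sqrt b$ of $\mathbb E_pv+Z$.

*Proof.* First suppose that $v$ has finitely many coordinates.

The event $Y_i\ne0$ has probability $A/B$ and is independent of $(X_i,\zeta_i)$. By Chernoff's bound, the algorithm aborts with probability at most $e^{-M/4}$. Condition on its not aborting.

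Put $\psi(w)=\mathbb E_pq(X,w)/A$. Since $\psi$ is odd, the $W_i$ are i.i.d. with density $1+\psi$ relative to the standard Gaussian measure. The function $\psi$ is smooth with $|\psi|\le1/A<1$. Its gradient is even and has norm at most $1$. Since $\mathbb E\cos\langle u,Z\rangle=e^{-\|u\|^2/2}$,
$$\bar m:=\mathbb E\nabla\psi(Z)=\frac{\mathbb E_pu}{A\sqrt e},\qquad \sqrt{M/8}\;\bar m=\mathbb E_pv .$$

Let $\pi_k=P(K=k)$ and $S_0=(2M)^{-1/2}\sum_{i\le2M}Z_i$. The density of $S$ relative to the standard Gaussian measure is
$$h(s)=\sum_{k=0}^M\pi_k\,\mathbb E\Big[\prod_{i\le k}(1+\psi(Z_i))\,\Big|\,S_0=s\Big].$$
The residuals $Z_i-S_0/\sqrt{2M}$ are jointly independent of $S_0$, so we can differentiate in $s$ inside the expectation. By exchangeability and the identity $k\pi_k=(M/2)\pi_{k-1}$,
$$\nabla h(s)=\sqrt{M/8}\,\sum_{k<M}\pi_k\,\mathbb E\Big[\nabla\psi(Z_{2M})\prod_{i\le k}(1+\psi(Z_i))\,\Big|\,S_0=s\Big].$$
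Dividing by $h$ and using Bayes' rule gives
$$\nabla\ln h(S)-\mathbb E_pv=\sqrt{M/8}\;\mathbb E\big[\nabla\psi(Z_{2M})\mathbf 1_{K<M}-\bar m\,\big|\,S\big]. \tag{4}$$

The $L^2$ norm of the conditional expectation can only increase if we condition instead on $K$, on the first $M$ summands of $S$, and on $\sum_{i>M}Z_i$. Conditioning a function of $Z_{2M}$ on this last sum multiplies the norm of its degree-$k$ Hermite component by $M^{-k/2}$. The function $\nabla\psi-\bar m$ is even and centered, so all its components have degree at least $2$. Hence the $L^2$ norm of (4) is at most
$$\sqrt{M/8}\,\big(M^{-1}+\sqrt{\pi_M}\big)\le C/\sqrt M,$$
where we used $\pi_M\le2(\sqrt e/2)^M$.

The Gaussian logarithmic Sobolev inequality [18] states that $\mathrm{KL}(P\|G)\le\frac12\mathbb E_P\|\nabla\ln(dP/dG)\|^2$ when $G$ is Gaussian with identity covariance. Taking $G=N(\mathbb E_pv,I)$ and applying Pinsker's inequality proves the claim.

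For $\ell^2$-valued $v$, the series $\langle u,\zeta\rangle$ converges almost surely. Averaging $q(x,\cdot)$ over the coordinates after the $D$th gives exactly the function $q$ of the truncated vector $u_{\le D}$. The bound therefore holds for the first $D$ coordinates of $S$, uniformly in $D$. Total variation on $\mathbb R^{\mathbb N}$ is the supremum of the distances between these marginals. $\square$

A *sampler* is a randomized algorithm that accesses $p$ through at most $R$ adaptive Gaussian queries $v_1,\dots,v_R$. Its *load* at a point $x$ is the random variable
$$\ell(x)=\sum_r\|v_r(x)\|^2 .$$
Queries made in parallel are concatenated and count as one.

**Lemma 3 (Batching).** Suppose that each of $n$ samplers satisfies $\mathbb E\ell(x)\le K_0$ and $\mathbb E\ell(x)^2\le V$ for all $x$ and $p$. A ternary protocol with $2R-1$ rounds reproduces their independent outputs within total variation $\eta$, using at most
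$$C\,AB\Big(nK_0+R^{5/3}(nV/\eta)^{2/3}+R^3/\eta^2\Big)$$
users.

*Proof.* Start each sampler in an independent uniformly random round in $\{1,\dots,R\}$. Let $w_r$ concatenate all queries made in round $r$.

Consider the run with exact Gaussian answers, and fix $x$. Then $D=\|w_r(x)\|^2$ is a sum of $n$ independent terms, with $\mathbb ED\le nK_0/R$ and $\operatorname{Var}D\le nV$. For $b\ge2nK_0/R$, we have $D\le 2(D-\mathbb ED)$ on the event $D>b$. Therefore
$$\mathbb E\big[\sqrt D\,\mathbf 1_{D>b}\big]\le b^{-3/2}\,\mathbb E\big[D^2\mathbf 1_{D>b}\big]\le4nV\,b^{-3/2}. \tag{5}$$

The protocol answers $w_r$ by applying Algorithm 1, with fresh users, to $w_r\mathbf 1\{\|w_r\|^2\le b\}$. The total variation distance between two standard Gaussian shifts is at most the distance between their means. Integrating (5) over $x\sim p$ and applying Lemma 2, the expected error in each round along the exact run is at most $4nVb^{-3/2}+Cb^{-1/2}$.

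Couple the two runs until they first differ. The total error is at most $2R$ times this quantity. It is at most $\eta$ for
$$b=2nK_0/R+C(RnV/\eta)^{2/3}+CR^2/\eta^2 .$$
The number of users is at most $C\,AB\,Rb$. $\square$

### A.2 From Gaussian Queries to Poisson Processes

Fix a reference input $x_0\in\mathcal X$.

**Lemma 4 (Poisson factory).** Let $(\mathcal S,\mathsf m)$ be a $\sigma$-finite measure space. Let $F_x(s)\ge0$ be bounded and jointly measurable, and let $\lambda(s)>0$ satisfy $\int\lambda^{-1}d\mathsf m<\infty$. One Gaussian query suffices to generate a Poisson process on $\mathcal S$ with intensity exactly $(\mathbb E_pF_X+\lambda)\,\mathsf m$. Its load satisfies
$$\mathbb E\ell(x)\le C\int\frac{(F_x-F_{x_0})^2}{\lambda}\,d\mathsf m,\qquad \operatorname{Var}\ell(x)\le C\int\frac{(F_x-F_{x_0})^4}{\lambda^3}\,d\mathsf m .$$

*Proof.* We first construct a $\sigma$-finite measure $\Pi$ on pairs $(\tau,\phi)$, with $\tau\ge0$ and $\phi:\mathbb R\to[0,1]$, such that
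$$\int\mathbb E\phi(\sqrt\tau\,u+Z)\,d\Pi=u+1\quad(u\ge0),\qquad\int(\tau+\tau^2)\,d\Pi<\infty. \tag{6}$$

*Step 1: a telescoping sum.* For $j\ge0$, put $h_j=3^j-1$ and $d_j=h_{j+1}-h_j=2\cdot3^j$. Define
$$R_j(u)=\mathbb E(u+2^jZ-h_j)_+,$$
$$D_j(w)=(w-h_j)_+-\mathbb E(w+\sqrt3\,2^jZ-h_{j+1})_+ .$$
Then $\mathbb ED_j(u+2^jZ)=R_j(u)-R_{j+1}(u)$.

Jensen's inequality gives $D_j\le d_j$. Subadditivity of the positive part gives $D_j\ge-e_j$, where
$$e_j=\mathbb E(\sqrt3\,2^jZ-d_j)_+\le\frac{\mathbb E(\sqrt3\,2^jZ)^4}{d_j^3}=\frac{27}8\Big(\frac{16}{27}\Big)^j.$$
The same estimate shows that $R_j(u)\to0$ as $j\to\infty$.

Give mass $d_j+e_j$ to the pair
$$\tau=4^{-j},\qquad \phi(w)=\frac{D_j(2^jw)+e_j}{d_j+e_j}.$$
These pairs have finite $\int(\tau+\tau^2)$. Their contribution to the first integral in (6) is
$$R_0(u)+\sum_je_j=u+\mathbb E(Z-u)_++\sum_je_j .$$

*Step 2: removing the remainder.* Multiplying by a smooth cutoff shows that $-\mathbb E(Z-u)_+$ agrees on $[0,\infty)$ with a real Schwartz function. By Fourier inversion, for $u\ge0$,
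$$-\mathbb E(Z-u)_+=\int_0^\infty a(\xi)\cos(\xi u+\vartheta(\xi))\,d\xi,$$
where $a\ge0$ is bounded and rapidly decreasing.

Give mass $2\sqrt e\,a(\xi)\,d\xi$ to the pair $\tau=\xi^2$, $\phi(w)=\frac12(1+\cos(w+\vartheta(\xi)))$. These pairs also have finite $\int(\tau+\tau^2)$, and they contribute $\sqrt e\int a-\mathbb E(Z-u)_+$.

The total is now $u+c_0$ for an absolute constant $c_0>0$. Replacing each $\tau$ by $c_0^2\tau$ and dividing all masses by $c_0$ proves (6).

*Step 3: the sampler.* Draw a Poisson process of candidates $(s,\tau,\phi)$ with intensity $\lambda(s)\,\mathsf m(ds)\,d\Pi$. Each candidate contributes the query coordinate
$$\sqrt\tau\,\big(F_x(s)-F_{x_0}(s)\big)/\lambda(s).$$
The query is almost surely bounded in $\ell^2$, since the sum of $\tau/\lambda(s)^2$ over the candidates has finite mean.

Add the known number $\sqrt\tau F_{x_0}(s)/\lambda(s)$ to the corresponding coordinate of the answer. Accept the candidate with probability equal to $\phi$ of the result. By the marking theorem and (6), the accepted points $s$ form a Poisson process with intensity $\lambda\,(\mathbb E_pF_X/\lambda+1)\,\mathsf m$. Campbell's formulas for the mean and variance of a Poisson sum give the load bounds. $\square$

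### A.3 Truncating the Likelihood Ratio

Let $Q$ be $f$-LDP with $\kappa_2<\infty$. Put $\nu=Q_{x_0}$ and $L_x^0=dQ_x/d\nu$, and set
$$t=2\rho(n)/\eta\ge2,\qquad\bar t=2+2n\kappa_2/\eta .$$

**Lemma 5.** There are probability densities $L_x$ relative to $\nu$ such that $1/t\le L_x\le\bar t$, each $L_x(y)$ lies between $1$ and $L_x^0(y)$, and $\mathrm{TV}(L_x\nu,Q_x)\le\eta/(2n)$.

*Proof.* By Lemma 1, $t\ge\rho(2n/\eta)$. Hence (1), (2) and Lemma 1 give
$$\int(1/t-L_x^0)_+\,d\nu\le\frac{H_f(t)}t\le\frac\eta{2n},\qquad \int(L_x^0-\bar t)_+\,d\nu\le\frac{\kappa_2}{\bar t-1}\le\frac\eta{2n}.$$
Let $d_x$ be the larger of these two integrals. It is at most $\int(1-L_x^0)_+\,d\nu=\int(L_x^0-1)_+\,d\nu$. By continuity, there are least values $a_x\in[1/t,1]$ and $b_x\in[1,\bar t]$ with
$$\int(a_x-L_x^0)_+\,d\nu=\int(L_x^0-b_x)_+\,d\nu=d_x .$$
Clipping $L_x^0$ to $[a_x,b_x]$ preserves its integral and moves mass $d_x$. $\square$

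In particular, $L_{x_0}=1$ and $\int(L_x-1)^kd\nu\le\kappa_k$. Write $\theta(y)=\mathbb E_pL_X(y)$.

To prove Theorems 2 and 3, the server first draws the public randomness of the original protocol, which fixes its $n$ randomizers. By Lemma 5, at a total error of $\eta/2$, it then suffices to draw one independent sample from $\theta\nu$ for each randomizer.

### A.4 A Two-Point Lower Bound

**Lemma 6.** If $n\Delta^2\ge10$, there is a binary testing task that $n$ non-interactive $f$-LDP users solve with probability $0.9$, and for which a sequentially interactive $\epsilon$-LDP protocol needs $cn\Delta^2/(e^\epsilon-1)^2$ users to succeed with probability $0.8$. If $0<\kappa_2<\infty$ and $n\ge n_0(f)$, the same holds with $\kappa_2$ in place of $\Delta^2$.

*Proof.* Take $\mathcal X=\{0,1\}$ and a randomizer with $T(Q_0,Q_1)=f$. It is $f$-LDP by symmetry. The task is to test $\delta_0$ against $(1-u)\delta_0+u\delta_1$.

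For an $\epsilon$-LDP randomizer, the $\chi^2$ divergence of the second report distribution from the first is at most $u^2(e^\epsilon-1)^2$. By the chain rule, the KL divergence between $m$-user transcripts is at most $mu^2(e^\epsilon-1)^2$. Success probability $0.8$ under both hypotheses forces total variation at least $0.6$. Pinsker's inequality then gives
$$m\ge\frac{0.72}{u^2(e^\epsilon-1)^2}.$$

For the first claim, take $u^2=10/(n\Delta^2)$. Threshold the frequency of an event $E$ with $Q_1(E)-Q_0(E)=\Delta$ at the midpoint of its two means. Chebyshev's inequality bounds the error by $0.1$.

For the second claim, approximate $dQ_1/dQ_0-1$ in $L^2(Q_0)$ to obtain a bounded $h$ with
$$\mathbb E_{Q_0}h=0,\qquad \mathbb E_{Q_0}h^2=1,\qquad \mathbb E_{Q_1}h\ge\sqrt{\kappa_2}/2 .$$
Take $u^2=320/(n\kappa_2)$. For large $n$, the variance of $h$ is at most $2$ under both hypotheses. Thresholding its sample mean gives error at most $32/(nu^2\kappa_2)=0.1$. $\square$

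## B Proofs of Theoretical Results

### B.1 Proof of Theorem 1

Put $u=n\Delta^2/12000\ge1$. By Lemma 1, $\rho(n\Delta^2)\le12000\,\rho(u)$. If $\rho(u)<4$, the theorem follows from Lemma 6. Otherwise, use the pointer mechanism with
$$t=\rho(u)/4,\qquad a=\Delta/10,\qquad N=\Big\lfloor\frac{na^2}{20t}\Big\rfloor=\lfloor6u/t\rfloor .$$
Taking $\alpha=1/u$ in the definition of $H_f$ gives $H_f(2t)\ge2t/u$. Hence $N-1\ge12/H_f(2t)-2\ge10/H_f(2t)$, and so
$$\frac1{N-1}\le\frac{H_f(2t)}{10}\le a. \tag{7}$$

**Privacy.** By (7), $2NQ_x(y,s)\in[1-a,1+a]$, except when $x$ is a pointer and $y=x$. In that case it equals $1/t$.

Put $r_1=(1+a)/(1-a)\le1+3a$. The ratio $Q_x/Q_{x'}$ is at most $2t$ everywhere. It exceeds $r_1$ only when $x'$ is a pointer and $y=x'$, and this event has $Q_x$-probability at most $1/(N-1)$. Therefore $\sup_E\{Q_x(E)-rQ_{x'}(E)\}$ is

- zero for $r\ge2t$;
- at most $1/(N-1)\le H_f(2t)\le H_f(r)$ for $r_1\le r\le2t$;
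- at most $r_1-1+1/(N-1)\le4a$ for $1\le r\le r_1$, and in this range $H_f(r)\ge\Delta-(r-1)\ge7a$.

By (1), the mechanism is $f$-LDP.

**Accuracy.** Let $\hat z_y$ be the sign of $\sum_is_i\mathbf 1\{y_i=y\}$. Under the population (3), the sum for $y=j$ has mean $\sigma na/(tN)$ and variance at most $2n/(tN)$. Chebyshev's inequality gives
$$P(\hat z_j\ne\sigma)\le\frac{2tN}{na^2}\le0.1 .$$

**Lower bound.** Consider an $\epsilon$-LDP randomizer with densities $w_x$. Put $\underline w=\min_xw_x$ and $\hat w_j=\mathbb E_z[z_jw_z]$, where $z$ is uniform on $\{\pm1\}^N$. Under $p_{j,\sigma}$, its report has density
$$(1-1/t)\,w_j+(\mathbb E_zw_z+\sigma\hat w_j)/t\ \ge\ \underline w .$$
Since $\underline w\le w_z\le e^\epsilon\underline w$, Bessel's inequality gives, almost everywhere,
$$\sum_j\hat w_j^2\le\operatorname{Var}_zw_z\le(e^\epsilon-1)^2\,\underline w^2/4 .$$
Bound the KL divergence between $\sigma=+1$ and $\sigma=-1$ by the $\chi^2$ divergence, and sum over $j$. The sum is at most
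$$\sum_j\int\frac{4\hat w_j^2}{t^2\underline w}\le\frac{(e^\epsilon-1)^2}{t^2}.$$

In a non-interactive protocol, the distribution of the chosen randomizers does not depend on $j$. We may therefore sum over the $m$ users and average over the public randomness. For some $j$, the two transcripts have KL divergence at most $m(e^\epsilon-1)^2/(t^2N)$.

Success probability $0.8$ requires this divergence to be at least $0.72$. Since $N\ge na^2/(40t)$,
$$m\ge\frac{0.72\,t^2N}{(e^\epsilon-1)^2}\ge c\,\frac{n\Delta^2\rho(n\Delta^2)}{(e^\epsilon-1)^2}.\qquad\square$$

### B.2 Proof of Theorem 2

Use the notation of Section A.3, and let $\mathcal Y$ be the output space. Apply Lemma 4 on $\mathcal Y\times(0,\infty)$ with
$$\mathsf m=\nu\otimes\mathrm{Leb},\qquad F_x(y,u)=L_x(y)-\frac1t,\qquad\lambda(y,u)=\lambda(u)=\frac\gamma t\,e^{u/4}.$$
The constant $\gamma\ge1/4$ is chosen below. Output the $y$-coordinate of the point with the smallest $u$.

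**Correctness.** The total rate of points at time $u$ is $1-1/t+\lambda(u)$, which does not depend on $p$. The probability of seeing no point before time $u$ is
$$S(u)=\exp\Big(-(1-1/t)u-\int_0^u\lambda\Big).$$
The output thus has density $I\cdot(\theta-1/t)+J$ relative to $\nu$, where
$$I=\int_0^\infty S,\qquad J=\int_0^\infty\lambda S,\qquad(1-1/t)I+J=1 .$$

Since $S(u)\le e^{-u/2}$, we have $J\le4\gamma/t$. In particular, $J\le1/t$ at $\gamma=1/4$. Since $I\le t/\gamma$, we have $J\to1$ as $\gamma\to\infty$. By continuity, some $\gamma\ge1/4$, depending only on $t$, gives $J=1/t$. Then $I=1$, and the output has density exactly $\theta$.

**Cost.** We have $\int\lambda^{-1}du\le16t$ and $\int\lambda^{-3}du\le Ct^3$. Lemma 4 and the inequality $\kappa_2^2\le\kappa_4$ give
$$\mathbb E\ell(x)\le C\kappa_2t,\qquad\mathbb E\ell(x)^2\le C\kappa_4t^3 .$$
Lemma 3, with $R=1$ and error $\eta/2$, gives a non-interactive ternary protocol with at most
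$$C_\eta\,AB\Big(n\kappa_2\rho(n)+\rho(n)^2(n\kappa_4)^{2/3}+1\Big)$$
users. Applying $\rho(n)\le1+(n\kappa_4)^{1/4}$ to one factor in the middle term completes the proof. $\square$

### B.3 Proof of Theorem 3

In addition to the notation of Section A.3, put
$$g_x=L_x^{-1/4},\qquad\bar g=\mathbb E_pg_X,\qquad\Gamma=\theta+\bar g+1,\qquad\Gamma_{\max}=\bar t+t+1 .$$
Then $1\le\Gamma\le\Gamma_{\max}$. We generate a Poisson process with intensity $\Gamma\nu$ and thin it to intensity $\theta\nu$.

**The sampler.** One trial consists of three steps.

1. Generate a Poisson process with intensity $\Gamma\nu$, using Lemma 4 with $F_x=L_x+g_x$ and $\lambda=1$.

2. For each of its points $y$, query $g_x(y)-1$ to obtain $\hat g=\bar g(y)+Z$. Set
$$s=(40+\hat g^2)^{-1/2},\qquad\beta=5s^4-4\hat gs^5-20\hat gs^7,$$
and define
$$F_x^+=L_x(y)+4s^5g_x(y)-5s^4,\qquad\lambda^+=\beta,$$
$$F_x^-=(1-4s^5)\,g_x(y),\qquad\lambda^-=1+5s^4-\beta .$$

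3. For each point, run two independent Poisson clocks with rates $\Lambda^\pm=\mathbb E_pF_X^\pm+\lambda^\pm$. Generate them by Lemma 4 on the successive time intervals $(0,u_0]$, $(u_0,2u_0]$, $(2u_0,4u_0]$, and so on, where $u_0=1/\Gamma_{\max}$. Stop after the first interval that contains a ring. Keep the point if the $+$ clock rang first.

All points are processed in parallel. If any point is kept, output a uniformly random kept point. Otherwise, start a new trial.

**Correctness.** Since $L_xg_x^4=1$, the AM–GM inequality gives $L_x+4s^5g_x\ge5s^4$. Hence $F_x^+\ge0$. From $|\hat g|s\le1$ and $s^2\le1/40$ we get
$$F_x^-\ge0,\qquad s^4/2\le\beta\le10s^4,\qquad\lambda^-\ge1/2 .$$
So Lemma 4 applies to both clocks.

The rates satisfy $\Lambda^++\Lambda^-=\Gamma(y)$ and
$$\Lambda^+=\theta(y)-4Zs^5-20\hat gs^7 .$$
Since $ds/d\hat g=-\hat gs^3$, Gaussian integration by parts gives $\mathbb E[Zs^5]=-5\,\mathbb E[\hat gs^7]$. Therefore $\mathbb E\Lambda^+=\theta(y)$.

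Each point is thus kept independently with probability $\theta(y)/\Gamma(y)$. The kept points form a Poisson process with intensity $\theta\nu$, which has total mass $1$. A trial succeeds with probability $1-e^{-1}$, and the output has law $\theta\nu$.

**Expected load.** For $l>0$, both $(l^{-1/4}-1)^2$ and $(l^{-1/4}-1)^4$ are at most $(l-1)^2/l$. The last function does not increase when $l$ moves toward $1$. By (2) and Lemma 5,
$$\int(g_x-1)^2d\nu\le\kappa_2,\qquad\int(g_x-1)^4d\nu\le\kappa_2. \tag{8}$$
We also have $1/L_{x'}\le1+1/L_{x'}^0$, and therefore
$$\int\frac{(L_x-1)^2}{L_{x'}}\,d\nu\le\kappa_2+2\int\frac{(L_x^0-L_{x'}^0)^2+(1-L_{x'}^0)^2}{L_{x'}^0}\,d\nu\le5\kappa_2. \tag{9}$$

Step 1 has expected load at most $C\kappa_2$, by Lemma 4 and (8).

Step 2 has expected load $\int\Gamma\,(g_x-1)^2d\nu$. Write $\Gamma=3+(\theta-1)+(\bar g-1)$. By Jensen's inequality, each of the last two terms has $L^2(\nu)$ norm at most $\sqrt{\kappa_2}$. Cauchy–Schwarz and (8) then bound this load by $5\kappa_2$.

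In step 3, condition on $y$ and $\hat g$. Each interval that is used has expected load per unit length at most
$$C\big[(L_x-1)^2s^{-4}+(g_x-1)^2\big].$$
Whether an interval is used depends only on earlier intervals. The first ring occurs at an exponential time with mean $1/\Gamma$, so the expected total length used is at most $u_0+2/\Gamma\le3/\Gamma$. This cancels the factor $\Gamma$ in the intensity of the points. Moreover,
$$\mathbb Es^{-4}\le C(1+\bar g^4)\le C(1+\mathbb E_pL_X^{-1}).$$
By (8) and (9), step 3 has expected load at most $C\kappa_2$.

The expected number of trials is less than $2$, so $\mathbb E\ell(x)\le C\kappa_2$.

**Number of rounds.** Set
$$J=\lceil\ln(8n/\eta)\rceil,\qquad U=\ln(8nJ\Gamma_{\max}/\eta).$$
Abort after $J$ unsuccessful trials, or when a race is still undecided after the interval containing time $U$. The probability of aborting is at most
$$e^{-J}+J\Gamma_{\max}e^{-U}\le\frac{\eta}{4n}.$$
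Aborting does not increase the load. The sampler now makes at most
$$R\le CJ\ln(\Gamma_{\max}U)\le C\ln^2\big(2n(1+\kappa_2)/\eta\big)$$
queries.

**Second moment of the load.** The load is at most that of a run which performs all $J$ trials and uses every permitted interval. These intervals have total length at most $2U$. Put
$$W(y)=1+L_x+L_x^{-1}+\theta+(\mathbb E_pL_X^{-3})^{1/3}.$$
Since $\int(L_x^0)^{-8}d\nu=\int(d\nu/dQ_x)^9dQ_x$, inequality (2) and Jensen's inequality give $\int W^8d\nu\le C(1+\kappa_{10})$.

By Lemma 4, the load of step 1 has second moment at most $C\int W^4d\nu$.

Given $y$ and $\hat g$, the load of steps 2 and 3 for one point has second moment at most $CU^2W^4s^{-12}$, again by Lemma 4. We have $\mathbb Es^{-12}\le C(1+\bar g^{12})\le CW^3$. The points have intensity $\Gamma\nu$, where $\Gamma\le CW$. Campbell's formulas now bound the mean of their total load by $CU\int W^4d\nu$ and its variance by $CU^2\int W^8d\nu$. For the mean we used $\mathbb Es^{-4}\le CW$.

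Summing over the $J$ trials gives
$$\mathbb E\ell(x)^2\le V:=CJ^2U^2(1+\kappa_{10}).$$

Apply Lemma 3 with $K_0=C\kappa_2$ and error $\eta/4$. This gives the stated numbers of users and rounds. Truncation, aborting and batching contribute errors $\eta/2$, $\eta/4$ and $\eta/4$, respectively. $\square$

### B.4 Proof of Theorem 4

A $0.1$-simulation of a protocol with success probability $0.9$ succeeds with probability at least $0.8$. Theorem 1 and Lemma 6 therefore give lower bounds on $N_{\rm ni}$ and $N_{\rm int}$, and $e^\epsilon-1\le2\epsilon$. For the upper bounds, take $A=B=\coth(\epsilon/2)$.

1. Theorem 2 gives $N_{\rm ni}\le Cn\kappa_2\rho(n)/\epsilon^2$ for large $n$. By Lemma 1, $\rho(n\Delta^2)\ge\Delta^2\rho(n)$. Hence Theorem 1 gives $N_{\rm ni}\ge cn\Delta^4\rho(n)/\epsilon^2$.

2. For large $n$, the term $n\kappa_2$ dominates the bound in Theorem 3. The second part of Lemma 6 matches it.

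3. If $N_{\rm ni}/n$ is bounded, then $\rho$ is bounded by Theorem 1. This means that $1-f(\alpha)\le e^{\epsilon_0}\alpha$ for all $\alpha$ and some finite $\epsilon_0$, which is equivalent to $f$-LDP implying $\epsilon_0$-LDP. Conversely, that inequality gives $f(0)=1$, $|f'|\le e^{\epsilon_0}$ and $\rho\le e^{\epsilon_0}$. Then $\kappa_4<\infty$, and part 1 applies. $\square$

### B.5 Proof of Theorem 5

For $\mu\le1$, the Gaussian tradeoff function has
$$\Delta=2\Phi(\mu/2)-1\asymp\mu,\qquad\kappa_2=e^{\mu^2}-1\asymp\mu^2,$$
$$\kappa_4=e^{6\mu^2}-4e^{3\mu^2}+6e^{\mu^2}-3\le C\mu^4,\qquad\kappa_{10}\le C .$$

For $u\ge2$, let $z=\Phi^{-1}(1-1/u)$. We have $1-\Phi(w)\asymp e^{-w^2/2}/(2+w)$ for $w\ge-1$. Hence $|z-\sqrt{2\ln u}|\le C$, and
$$\rho(u)=\frac{1-\Phi(z-\mu)}{1-\Phi(z)}\asymp e^{\mu z}\asymp e^{\mu\sqrt{2\ln u}}.$$
Furthermore,
$$0\le\mu\sqrt{2\ln n}-\mu\sqrt{2\ln(n\Delta^2)}\le\mu\sqrt{2\ln\Delta^{-2}}\le C,$$
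so $\rho(n\Delta^2)\asymp\rho(n)$. Since $n\mu^2\ge C$, we also have $(n\kappa_4)^{11/12}+1\le Cn\mu^2$. Theorems 1 and 2 now give the formula for $N_{\rm ni}$.

The first part of Lemma 6 gives $N_{\rm int}\ge cn\mu^2/\epsilon^2$. If $\mu^2\ln n\le1$, the matching upper bound follows from $N_{\rm int}\le N_{\rm ni}$. Otherwise $n\mu^2\ge n/\ln n$, which dominates the term $n^{2/3}\ln^Cn$ in Theorem 3 up to an absolute constant. $\square$
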